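# When to Leave an Unknown Roulette Wheel

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Roulette, overhead cost, Bayes strategy, expected log return, stopping rule, square root boundary.

**Abstract**

A gambler plays a wheel with a house edge and unknown cell probabilities, paying a fixed overhead for each spin until he leaves. Stakes are divisible and limited only by his capital. Without overhead, ignorance of the wheel does not lower the long run expected log return per spin. We show that with overhead it lowers this rate by an unbounded factor. For any fixed, sufficiently large capital, the best fraction of an informed gambler's rate that can be guaranteed on all wheels with edge at least $\varepsilon$ has order $1/\ln(1/\varepsilon)$. The proof rests on a sharp inequality for Brownian stopping times. It also gives, up to constants, the capital needed for any monotone target, and the exact constant in the fraction for large capital and bias on a single number. For Dirichlet priors and large capital we find the Bayes loss asymptotically, in terms of one universal constant.

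## 1 Introduction and Notation.

Kelly (1956) and Breiman (1961) showed how to maximize the growth rate of capital when the probabilities of a game are known. Klotz, in *A Winning Strategy for Roulette*, proved that the Bayes strategy for a Dirichlet prior attains the same rate on every unknown wheel. Cover and Ordentlich (1996) give results of this kind for arbitrary sequences of outcomes. In all of this work the gambler watches for free. Klotz remarks that a fixed overhead would change the Bayes solution, and leaves that problem open. It is the subject of this paper.

For known probabilities, Ferguson (1965) and Browne (1995) minimize the probability of ruin under a running cost. For unknown probabilities, the closest work we know is that of Riou, Honda and Sugiyama (2022). They show that no policy is uniformly best in a bandit problem with ruin, where the player sees only the arm he pulls. Our gambler sees everything. What hurts him is that he does not know how long the wheel deserves to be watched.

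Let $X_1,X_2,\ldots$ be independent multinomial $\mathcal M(1,p)$ vectors on $K$ cells, with all $p_k>0$. We call $p$ a wheel. A dollar on cell $k$ wins $M_k>0$ dollars if $X_{nk}=1$ and is lost otherwise. Put

$$\beta_k=1/(M_k+1),\qquad \sigma_k^2=\beta_k(1-\beta_k),\qquad \delta(p)=\max_k\,(p_k-\beta_k).$$

We assume a house edge, $\sum_k\beta_k>1$. A wheel is *favorable* if its *edge* $\delta(p)$ is positive. Let $b_k$ be the gross return, when cell $k$ occurs, on a dollar divided in Kelly's proportions. Kelly's rate is $\phi^*(p)=\sum_kp_k\ln b_k$.

The gambler starts with capital $C_0$. Before each spin he either leaves for good, or pays $c>0$ and places nonnegative stakes totalling at most what remains. Write $N=C_0/c$. Let $T\le\infty$ be the number of spins he pays for, and $C_n$ his capital after spin $n$, which is constant once he leaves. A strategy may use $C_0$, $c$, the past spins and independent randomization. There is no fixed horizon. Define

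$$g(p)=\liminf_{n\to\infty}\frac1nE_p\ln C_n,\qquad S(p)=P_p(T=\infty).$$

The supremum $g^*(p)$ of $g(p)$ over all strategies is the rate of a gambler who knows $p$ and pays the same overhead. For a set $\mathcal W$ of favorable wheels let

$$\rho(\mathcal W)=\sup_{\text{strategies}}\ \inf_{p\in\mathcal W}\frac{g(p)}{g^*(p)}.$$

Klotz's theorem says that $\rho=1$ when there is no overhead.

We first reduce the choice of a strategy to the choice of a stopping rule (Theorem 1). We then prove that every stopping time $\tau$ of a Brownian motion with drift $\theta$ satisfies

$$\int_0^\infty P_\theta(\tau=\infty)\,\frac{d\theta}{\theta^3}\le\sqrt{\frac{\pi e}2}\;E_0\tau, \tag{1}$$

with the best possible constant (Theorem 2, which covers every dimension). Thus capital must be shared among the possible orders of magnitude of the edge. From this we obtain the capital needed for a monotone target (Theorem 3), the logarithmic price of ignorance (Corollary 1 and Theorem 4), and the Bayes loss for large capital (Theorem 5).

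Inequality (1) may be compared with the theorem of Farrell (1964), by which deciding the sign of a small unknown mean costs an iterated logarithm in sample size. Here the budget is imposed at mean zero, and the cost is a full logarithm.

Throughout, $D(p\|q)=\sum_kp_k\ln(p_k/q_k)$, and $A,A'$ denote positive constants depending only on $M_1,\ldots,M_K$.

## 2 Strategies as Stopping Rules.

Let $\mathcal Q$ be the set of probability vectors $q$ with $q_k\le\beta_k$ for all $k$. No bet has positive expected gain under such a $q$. So $\sum_kq_kb_k\le1$, and Jensen's inequality gives

$$\phi^*(p)\le D(p\|q),\qquad q\in\mathcal Q. \tag{2}$$

Call a law $Q$ for the sequence of spins *unfavorable* if the conditional distribution of each spin given the past lies in $\mathcal Q$. For a stopping rule $T$ let $\mu(T)=\sup_QE_QT$, the supremum being over unfavorable laws. The first lemma is a case of the superhedging theorem (see Föllmer and Schied (2002)).

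**Lemma 1** *Let $T$ be a nonrandomized stopping rule with $\mu(T)<\infty$. An account starting with $c\mu(T)$ can be bet so that it pays the overhead for all $T$ spins, whatever the outcomes.*

Proof. Let $h_1,\ldots,h_K\ge0$. The maximum of $\sum_kq_kh_k$ over $\mathcal Q$ is found by filling cells to their limits $\beta_k$ in decreasing order of $h_k$. If $t$ is the value of $h$ at the last cell used, the maximum is $t+\sum_k\beta_k(h_k-t)^+$. With this sum one can hold back $t$ and stake $\beta_k(h_k-t)^+$ on each cell $k$, and so have at least $h_k$ when $k$ occurs.

For a history $x$ of $n$ spins, let $H(x)$ be $c$ times the supremum of the expectation of $(T-n)^+$ over unfavorable continuations. If $T>n$ on $x$, then

$$H(x)=c+\max_{q\in\mathcal Q}\sum_kq_kH(x,k).$$

These values are all finite, since $\mathcal Q$ contains a positive vector. Hence $H(x)$ pays the next overhead and buys at least $H(x,k)$ on outcome $k$. This proves the lemma.

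**Theorem 1** *Every strategy satisfies $\mu(T)\le N$ and $g(p)\le\phi^*(p)S(p)$ for all $p$. Conversely, every nonrandomized stopping rule with $\mu(T)<N$ is the leaving time of a strategy with $g(p)=\phi^*(p)S(p)$ for all $p$.*

Proof. Under an unfavorable law, $C_n+c(T\wedge n)$ is a nonnegative supermartingale. So $E_QT\le N$.

Let $V_n^*$ be the capital of an informed Kelly gambler who starts with one dollar and has no overhead. Optimality of $b$ gives $\sum_kp_kb_k'/b_k\le1$ for the return vector $b'$ of any division of a dollar. Hence $C_n/V^*_{T\wedge n}$ is a supermartingale under $p$. By Jensen's inequality and Wald's identity,

$$E_p\ln C_n\le\ln C_0+\phi^*(p)E_p(T\wedge n).$$

Since $E_p(T\wedge n)/n\to S(p)$, the first part follows.

For the converse, put $c\mu(T)$ in the account of Lemma 1 and call the remainder $2a$. Keep $a$ in reserve, and play Klotz's Bayes strategy with the other $a$ until time $T$. That strategy uses Kelly's proportions for the posterior mean of $p$, and these converge almost surely to the proportions for $p$. So its capital $V_n$ per initial dollar satisfies $n^{-1}\ln V_n\to\phi^*(p)$ almost surely. Since $C_n\ge a\max(1,V_{T\wedge n})$, Fatou's lemma finishes the proof.

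The change of measure argument of Wald (1947), namely Jensen's inequality applied to the likelihood ratio at time $T$, now gives

$$1-S(p)\ge e^{-D(q\|p)E_qT}\ge e^{-ND(q\|p)},\qquad q\in\mathcal Q. \tag{3}$$

## 3 An Example.

Klotz simulates an American wheel, with $M_k=35$, on which $p_1=1/30$ and the other 37 cells are equally likely. Let $q_1=1/36$, with the other cells again equally likely. Then $D(q\|p)\doteq0.000507$. With a capital of 1000 dollars and an overhead of one dollar, (3) shows that no strategy keeps 40% of Kelly's rate, even with the wheel known.

Proportional betting of the whole capital is a poor response to overhead. Suppose an informed gambler on a favorable wheel pays $c$ and divides all the rest in Kelly's proportions, holding back the fraction $\gamma_0>0$. Then

$$C_n/V_n^*=C_0-c\sum_{i=0}^{n-1}1/V_i^*,$$

so he must leave if $1/V_i^*$ ever exceeds $N$. This process is a martingale that starts at 1, tends to 0, and grows by a factor of at most $1/\gamma_0$ per spin. By optional stopping it exceeds $N\ge1$ with probability at least $\gamma_0/N$. His loss of growth rate is therefore at least of order $N^{-1}$. In section 7 an uninformed gambler will lose only order $N^{-3/2}$, averaged over the prior.

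## 4 An Inequality for Brownian Stopping Times.

Under $P_\theta$ let $W$ be a Brownian motion in $\mathbb R^d$, started at 0, with drift $\theta$. Stopping times may use independent randomization. By Brownian scaling, for each stopping time $\tau$ and each $u>0$ there is a stopping time $\tau^{(u)}$ with

$$E_0\tau^{(u)}=u^2E_0\tau,\qquad P_\theta(\tau^{(u)}=\infty)=P_{u\theta}(\tau=\infty). \tag{4}$$

The proof below combines a self-similar test function, of the kind used by Davis (1976) for moment inequalities, with the normal mixture of likelihood ratios of Robbins (1970). The critical square root boundary for finite mean stopping times goes back to Blackwell and Freedman (1964) and Shepp (1967).

**Theorem 2** *For every $d\ge1$ and every stopping time $\tau$,*

$$\int_{\mathbb R^d}\frac{P_\theta(\tau=\infty)}{|\theta|^{d+2}}\,d\theta\le\frac12\left(\frac{2\pi e}d\right)^{d/2}E_0\tau. \tag{5}$$

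*The constant is best possible. For $d=1$ it is also best possible in the one-sided inequality (1), even among rules for which $P_\theta(\tau=\infty)$ is nondecreasing in $\theta>0$.*

Proof. Let $F(y)=0$ for $y\le d/2$, and for $y>d/2$ let

$$F(y)=\left(\frac d{2e}\right)^{d/2}\int_{d/2}^y(y-z)\,z^{-1-d/2}e^z\,dz.$$

Then $F\ge0$, $F'$ is locally Lipschitz, and $F(y)\sim(d/2e)^{d/2}y^{-1-d/2}e^y$ as $y\to\infty$. For $y>d/2$ we have

$$yF''+(d/2-y)F'+F=1. \tag{6}$$

Indeed, the left side tends to 1 as $y\downarrow d/2$, and its derivative $yF'''+(d/2+1-y)F''$ is zero.

Fix $s>0$ and put $Z_t=|W_t|^2/(2(s+t))$. By Itô's formula, the drift of $(s+t)F(Z_t)$ under $P_0$ is the left side of (6) at $Z_t$, which is 0 or 1. This process is nonnegative and starts at 0. Localization and Fatou's lemma therefore give

$$E_0[(s+t)F(Z_t);\,\tau>t]\le E_0\tau.$$

The likelihood ratio of $P_\theta$ to $P_0$ at time $t$ is $e^{\theta\cdot W_t-t|\theta|^2/2}$, and

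$$\int e^{-s|\theta|^2/2}\,e^{\theta\cdot W_t-t|\theta|^2/2}\,d\theta=\left(\frac{2\pi}{s+t}\right)^{d/2}e^{Z_t}.$$

So the last inequality can be rewritten as

$$(2\pi)^{-d/2}\int e^{-s|\theta|^2/2}\,E_\theta\big[(s+t)^{1+d/2}F(Z_t)e^{-Z_t};\,\tau>t\big]\,d\theta\le E_0\tau.$$

For $\theta\ne0$ we have $Z_t/(s+t)\to|\theta|^2/2$ almost surely under $P_\theta$. Hence

$$(s+t)^{1+d/2}F(Z_t)e^{-Z_t}\to2(d/e)^{d/2}|\theta|^{-d-2}.$$

Fatou's lemma as $t\to\infty$, followed by monotone convergence as $s\downarrow0$, proves (5).

For sharpness take $a>d$ and let $\tau_a=\inf\{t\ge1:|W_t|^2\le at\}$. For $t\ge1$,

$$|W_{\tau_a\wedge t}|^2\ge a(\tau_a\wedge t)-(a-|W_1|^2)^+.$$

Under $P_0$ the left side has mean $dE_0(\tau_a\wedge t)$, so

$$(a-d)E_0\tau_a\le E_0(a-|W_1|^2)^+. \tag{7}$$

Let $\omega$ be the area of the unit sphere, with $\omega=2$ for $d=1$, and let $\varphi$ be the standard normal density on $\mathbb R^d$. The field $w\varphi(w)$ has divergence $(d-|w|^2)\varphi(w)$. By the divergence theorem the right side of (7) tends to $\omega(d/2\pi e)^{d/2}$ as $a\downarrow d$.

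Under $P_\theta$, the time inverted process $B_u=uW_{1/u}$ is a driftless Brownian motion started at $\theta$. The event $\tau_a=\infty$ says that $|B_u|^2>au$ for all $0<u\le1$. By scaling,

$$P_\theta(\tau_a=\infty)=P(\zeta>|\theta|^{-2}),$$

where $\zeta$ is the first time that $|B_u|^2=au$ for a motion started on the unit sphere. From

$$1+dE(\zeta\wedge t)=E|B_{\zeta\wedge t}|^2\ge aE(\zeta\wedge t)$$

we get $E\zeta<\infty$. Wald's second identity then gives $1+dE\zeta=aE\zeta$. In polar coordinates the left side of (5) is thus $\omega E\zeta/2=\omega/(2(a-d))$. Comparison with (7) as $a\downarrow d$ shows that the constant cannot be lowered.

For $d=1$, modify $\tau_a$ by stopping at time 1 when $W_1\le0$. The mean becomes $(1+E_0\tau_a)/2$. For $\theta>0$ the probability of never stopping is unchanged and is nondecreasing in $\theta$. The integral in (1) is $1/(2(a-1))$, and letting $a\downarrow1$ finishes the proof.

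For comparison, suppose $d=1$ and $\theta>0$ is known. The argument for (3) gives

$$P_\theta(\tau=\infty)\le1-e^{-\theta^2E_0\tau/2}. \tag{8}$$

Equality holds for the first time that $W_t=\theta(t-m)/2$, which has mean $m$. Inserting the right side of (8) in (1) makes the integral diverge.

## 5 The Case of Unknown $(p_1,p_2,\ldots,p_K)$.

Call $q$ a *break-even wheel for cell $k$* if $q_k=\beta_k$ and $0<q_j<\beta_j$ for $j\ne k$. Such wheels exist because of the house edge. Let

$$u_k(\theta)=\int_{-\beta_k/\sigma_k}^0e^{-2\theta y}\,dy\Big/\int_{-\beta_k/\sigma_k}^{(1-\beta_k)/\sigma_k}e^{-2\theta y}\,dy.$$

This is the probability that a one dimensional Brownian motion with drift $\theta$ leaves the interval $(-\beta_k/\sigma_k,(1-\beta_k)/\sigma_k)$ at the top. It is smooth with positive derivative, and $u_k(0)=\beta_k$, $u_k'(0)=\sigma_k$, $u_k(\infty)=1$.

Let $q^\theta$ be the wheel that gives cell $k$ probability $u_k(\theta)$ and the other cells probabilities proportional to $q_j$. The wheel of section 3 has this form. Skorokhod's embedding transfers Theorem 2 to these wheels without any error term.

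**Lemma 2** *For every strategy and break-even wheel $q$ there is a Brownian stopping time with $E_0\tau\le1$ and $P_\theta(\tau=\infty)=S(q^{\theta/\sqrt N})$ for all $\theta>0$. Consequently*

$$S(q^\theta)\le1-e^{-N\theta^2/2},\qquad\int_0^\infty S(q^\theta)\,\frac{d\theta}{\theta^3}\le N\sqrt{\frac{\pi e}2}. \tag{9}$$

Proof. Let $\xi_0=0$, and let $\xi_i$ be the first time after $\xi_{i-1}$ that $W_t-W_{\xi_{i-1}}$ leaves the interval above. Record an exit at the top as cell $k$. For an exit at the bottom, draw a cell $j\ne k$ independently with probabilities proportional to $q_j$. Under $P_\theta$ the records are independent spins of $q^\theta$.

Run the strategy on these spins. Then $\xi_T$ is a stopping time, which is infinite exactly when $T$ is. Under $P_0$ each $\xi_i-\xi_{i-1}$ has mean $\beta_k(1-\beta_k)/\sigma_k^2=1$, so $E_0\xi_T=E_qT\le N$. Apply (4), (8) and (1) to complete the proof.

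For constructions we use $Y_{nk}=\sum_{i\le n}(X_{ik}-\beta_k)$ and the rules

$$L_k(\eta,m)=\inf\{n\ge m:Y_{nk}\le\eta n\},\qquad\eta>0,\quad m=1,2,\ldots.$$

**Lemma 3** *Let $L=L_k(\eta,m)$. If $Q$ is unfavorable and $p_k-\beta_k\ge\eta$, then*

$$E_Q(L-m)\le\frac{e^{-2\eta^2(m-1)}}{2\eta^2},\qquad P_p(L<\infty)\le e^{-2m(p_k-\beta_k-\eta)^2}.$$

Proof. Under $Q$ the $X_{ik}$ can be coupled to lie below independent Bernoulli variables with mean $\beta_k$. So $Q(L>n)\le e^{-2\eta^2n}$ for $n\ge m$, by Hoeffding (1963). Summing over $n$ gives the first bound.

Put $v=p_k-\beta_k-\eta$. By Hoeffding's lemma,

$$\exp\Big(-4v\sum_{i\le n}(X_{ik}-p_k)-2v^2n\Big)$$

is a supermartingale under $p$. It is at least $e^{2v^2m}$ at time $L$ if $L$ is finite. The maximal inequality gives the second bound.

Put $\delta_0=(1-\beta_1)/2$. A *target* is a nondecreasing function $s:(0,\delta_0]\to[0,1)$. A strategy *meets* it if

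$$g(p)\ge\phi^*(p)\,s(\delta(p)\wedge\delta_0)$$

for every favorable $p$. Define

$$\|s\|=\int_0^{\delta_0}\frac{s(\delta)}{\delta^3}\,d\delta+\sup_{0<\delta\le\delta_0}\frac1{\delta^2}\ln\frac1{1-s(\delta)}.$$

**Theorem 3** *If some strategy meets the target $s$, then $N\ge\|s\|/A$. If $N>A(1+\|s\|)$, then some strategy meets it.*

Proof. Take a break-even wheel $q$ for cell 1. The edge of $q^\theta$ is $u_1(\theta)-\beta_1$. While this is at most $\delta_0$, its derivative lies between positive constants. The two inequalities in (9), with Theorem 1, then bound the two terms of $\|s\|$ by a constant times $N$.

For the converse put $\delta_j=2^{-j}\delta_0$, $s_j=s(\delta_j)$ and $\eta_j=\delta_j/4$ for $j\ge0$. For $j\ge1$ the integral of $s(\delta)\delta^{-3}$ over $(\delta_j,2\delta_j)$ is at least $3s_j/(8\delta_j^2)$. Also $s_0/\delta_0^2\le\|s\|$. Hence

$$\sum_js_j/\delta_j^2\le4\|s\|. \tag{10}$$

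For each cell $k$ and each $j$ with $s_j>0$ we construct a rule $T_{kj}$ such that $P_p(T_{kj}=\infty)\ge s_j$ whenever $p_k-\beta_k\ge\delta_j/2$. Let $m=1+\lfloor8\|s\|\rfloor$, and let $G_k$ be the first spin that misses cell $k$. Every unfavorable law has $Q(G_k>r)\le\beta_k^r$ for $r=0,1,\ldots$.

If $s_j\ge1/2$, take $T_{kj}=L_k(\eta_j,m)$. By Lemma 3 it stops with probability at most $e^{-m\delta_j^2/8}\le1-s_j$. Also

$$E_Q(T_{kj}-m)\le8/\delta_j^2\le16s_j/\delta_j^2.$$

If $0<s_j<1/2$, let $r\ge0$ be the largest integer with $\beta_k^r\ge2s_j$. Stop at $G_k$ if $G_k\le r$. Otherwise apply $L_k(\eta_j,\lceil8/\delta_j^2\rceil)$ to the spins after the $r$th. The probability of never stopping is at least $\beta_k^r(1-e^{-1})\ge s_j$. Also

$$E_Q(T_{kj}-G_k)^+\le17\beta_k^r/\delta_j^2\le34s_j/(\beta_k\delta_j^2).$$

Let $T=\sup_{k,j}T_{kj}$. It is at most $m+\sum_kG_k$ plus the sum of the excesses just estimated. By (10), $\mu(T)\le A(1+\|s\|)$. If $\delta_{j+1}<\delta(p)\wedge\delta_0\le\delta_j$, then

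$$P_p(T=\infty)\ge s_j\ge s(\delta(p)\wedge\delta_0).$$

Theorem 1 finishes the proof.

Thus a finite capital buys the fraction $\delta^2/\ln^2(1/\delta)$ of Kelly's rate at all small edges $\delta$, but no capital buys $\delta^2/\ln(1/\delta)$. To compare this with the informed gambler we need one more bound.

**Lemma 4** *For every favorable $p$ and every strategy, $\phi^*(p)\le A'\delta(p)^2$ and $S(p)\le A'N\delta(p)^2$.*

Proof. We may assume $N\ge1$, since otherwise $S=0$. Choose $0<r<\min_k\beta_k$ so that no sum of a subset of the $\beta_k$ lies in $[1-2Kr,1)$. As $\phi^*$ and $S$ are bounded, we may assume $\delta=\delta(p)\le r$.

The set $I=\{k:p_k\ge r\}$ has $\sum_I\beta_k\ge1-2Kr$, and therefore $\sum_I\beta_k\ge1$. So the excess $\sum_k(p_k-\beta_k)^+\le K\delta$ can be moved to other cells of $I$ to give a vector $q\in\mathcal Q$. Both $p$ and $q$ are at least $r$ on $I$, and they agree elsewhere. The chi-square bound shows that $D(p\|q)$ and $D(q\|p)$ are at most $(2K\delta)^2/r$. Now use (2) and (3).

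**Corollary 1** *Fix $N>2A$, with $A$ as in Theorem 3. As $\varepsilon\to0$, the product $\rho(\{p:\delta(p)\ge\varepsilon\})\,\ln(1/\varepsilon)$ stays between two positive constants.*

Proof. For $x\le\delta_0$, the target that equals $x^2/3$ on $[x,\delta_0]$ and vanishes elsewhere has $\|s\|\le1$. With Theorem 3 and Lemma 4 this gives

$$\tfrac13(\delta(p)\wedge\delta_0)^2\le g^*(p)/\phi^*(p)\le A'N\delta(p)^2.$$

A strategy that guarantees the fraction $r$ therefore meets the target $(r/3)\delta^21_{\{\delta\ge\varepsilon\}}$. So $r\ln(\delta_0/\varepsilon)\le3AN$. In the other direction, the target

$$\delta^21_{\{\delta\ge\varepsilon\}}/(2+\ln(1/\varepsilon))$$

has $\|s\|\le1$, and so can be met. This proves the corollary.

## 6 Large Capital Optimality.

We next show that Lemma 2 can be reversed as $N\to\infty$. The house edge prevents a fair bet against a number, so we need rules that never stop sooner when the number occurs more often. We obtain them by the threshold construction of the inverse first passage problem (see Anulova (1980)).

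**Lemma 5** *For $d=1$, any stopping time $\tau$ and any $h>0$, there are $y_1,y_2,\ldots\in[-\infty,\infty]$ such that the events $B_i=\{W_h>y_1,\ldots,W_{ih}>y_i\}$ satisfy*

$$P_0(B_i)=P_0(\tau\ge ih),\qquad P_\theta(B_i)\ge P_\theta(\tau=\infty)\quad\text{for all }\theta>0.$$

Proof. Since $W_{ih}$ has no atoms, the $y_i$ can be chosen in turn to give the equalities. We claim that for all $y$,

$$P_0(\tau\ge ih,\,W_{ih}>y)\le P_0(B_i,\,W_{ih}>y).$$

This holds for $i=0$, with $B_0$ the sure event. If it holds for $i-1$, adding the independent increment gives

$$P_0(\tau\ge(i-1)h,\,W_{ih}>y)\le P_0(B_{i-1},\,W_{ih}>y).$$

This proves the claim for $y\ge y_i$. For $y<y_i$ the right side of the claim is $P_0(B_i)=P_0(\tau\ge ih)$, so it holds there too.

Integrating the claim against $\theta e^{\theta y-\theta^2ih/2}\,dy$ gives $P_\theta(\tau\ge ih)\le P_\theta(B_i)$, which finishes the proof.

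**Lemma 6** *Let $E_0\tau<1$. There are $h,B>0$ such that for each $\varepsilon>0$ and all large $N$ there is a nonrandomized rule $T_N$ with $\mu(T_N)<N$ and the following properties.*

*(i) For every wheel $p$, $\;P_p(T_N<\infty)\le\exp\{-2h[(\sqrt N\delta(p)-B)^+]^2\}$.*

*(ii) If wheels $p^N$ converge to a break-even wheel for any cell $k$, and $\sqrt N(p^N_k-\beta_k)/\sigma_k\to\theta\in[\varepsilon,\infty)$, then*

$$\liminf_NP_{p^N}(T_N=\infty)\ge P_\theta(\tau=\infty)-\varepsilon.$$

Proof. Choose $h$ with $E_0\tau+5h<1$ and $B$ with $K/(2B^2)\le h$. Put $m=\lceil hN\rceil$ and

$$T'=\max_kL_k(B/\sqrt N,m).$$

By Lemma 3, $T'$ satisfies (i) and $\limsup\mu(T')/N\le2h$.

Define a second rule $T''$, depending on an integer $J$. Watch $m$ spins and select a cell $k$ maximizing $Y_{mk}$. Then restart all counts. Stop at the first time $im$, with $1\le i\le J$, at which $Y_{im,k}\le y_i\sigma_k\sqrt N$, where the $y_i$ come from Lemma 5. If all $J$ checks are passed, stop at $L_k(\eta,Jm)$, where $\eta=\varepsilon\sigma_k/(2\sqrt N)$.

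Condition on the selection. By the coupling in Lemma 3, no unfavorable law makes passing the first $i$ checks more likely than independent trials with mean $\beta_k$ do. For such trials this probability tends to $P_0(B_i)$, by the central limit theorem. Since $h\sum_{i\ge0}P_0(B_i)\le E_0\tau+h$, Lemma 3 gives

$$\limsup_N\frac{\mu(T'')}N\le h+(E_0\tau+h)+\max_k\frac{2e^{-Jh\varepsilon^2\sigma_k^2/2}}{\varepsilon^2\sigma_k^2}.$$

Fix $J$ so large that the last term is at most $h$ and each exponential is at most $\varepsilon$.

Under the wheels in (ii), cell $k$ is selected with probability tending to one. The $J$ checks are then passed with probability tending to $P_\theta(B_J)\ge P_\theta(\tau=\infty)$. By Lemma 3 the final rule stops with limiting probability at most $e^{-Jh\varepsilon^2\sigma_k^2/2}\le\varepsilon$. So $T_N=\max(T',T'')$ has all the stated properties.

One rule serves all $K$ cells, so not knowing which number is biased costs nothing in this limit. Not knowing the size of the bias has the following exact price.

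**Theorem 4** *Fix a finite nonempty set of break-even wheels $q$, for the same or different cells. Let $\mathcal W_{N,R}$ consist of the corresponding wheels $q^\theta$ with $\theta\ge1/(R\sqrt N)$. As $R\to\infty$, both the lower and the upper limit of $\rho(\mathcal W_{N,R})$ as $N\to\infty$ are*

$$\frac{\sqrt{2\pi e}+o(1)}{\ln R}.$$

Proof. At the wheel $q^{\theta/\sqrt N}$ we have $g^*/\phi^*\le1-e^{-\theta^2/2}$, by (9). Applying Lemma 6 to the rules that give equality in (8) shows that $g^*/\phi^*$ converges to this bound. So the second part of (9) and Fatou's lemma give

$$\limsup_N\rho(\mathcal W_{N,R})\int_{1/R}^\infty(1-e^{-\theta^2/2})\,\frac{d\theta}{\theta^3}\le\sqrt{\frac{\pi e}2}.$$

The integral is $\frac12\ln R+O(1)$, which proves the upper bound.

Let $0<\lambda<\sqrt{\pi e/2}$. By Theorem 2 and (4), there is a $\tau$ with $E_0\tau=1$ such that $s(\theta)=P_\theta(\tau=\infty)$ is nondecreasing and

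$$\int_{1/H}^Hs(y)\,y^{-3}\,dy\ge\lambda$$

for some $H>1$. Put $a=1/\ln(3H^2R)$. Draw $u$ from the density $au^{-3}$ on $[1/(2H),HR]$ and use $\tau^{(u)}$. For large $R$ this density has mass less than one, and with the remaining probability we stop at once.

The resulting rule has mean $a\ln(2H^2R)<1$ under $P_0$. Its probability of never stopping is nondecreasing in $\theta$ and equals

$$a\theta^2\int_{\theta/(2H)}^{\theta HR}s(y)\,y^{-3}\,dy.$$

This is at least $a\lambda\theta^2$ for $1/R\le\theta\le2$. It is therefore at least $2a\lambda(1-e^{-\theta^2/2})$ for all $\theta\ge1/R$.

Apply Lemma 6 to this rule with $\varepsilon<1/R$, and then Theorem 1. Any sequence $\theta_N\ge1/R$ has a subsequence that converges, where (ii) applies, or tends to infinity, where (i) applies. So the bound holds uniformly over $\mathcal W_{N,R}$ up to an error $\varepsilon+o(1)$. Letting $\varepsilon\downarrow0$ gives $\liminf_N\rho(\mathcal W_{N,R})\ge2a\lambda$ for large $R$, and the theorem follows.

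## 7 Performance of the Bayes Solution.

Let $\Pi$ be a Dirichlet prior with any positive parameters. The loss of a strategy is $\int(\phi^*-g)\,d\Pi$. Let $\Delta(N)$ be the infimum of the loss over all strategies. Without overhead the infimum is zero, by Klotz's theorem.

Let $f_k$ be the beta density of $p_k$. Let $q(p,k)$ be the wheel obtained from $p$ by setting the probability of cell $k$ to $\beta_k$ and rescaling the others. Under $\Pi$ it is independent of $p_k$. Let $w_k>0$ be the probability that it is a break-even wheel. Finally define the universal constant

$$\kappa=\inf\left\{\int_0^\infty\theta^2P_\theta(\tau<\infty)\,d\theta:\ E_0\tau\le1\right\}.$$

**Theorem 5** *As $N=C_0/c\to\infty$,*

$$\Delta(N)\sim\frac\kappa2\,N^{-3/2}\sum_{k=1}^K\sigma_kf_k(\beta_k)w_k, \tag{11}$$

*where $\sqrt{\pi/2}<\kappa\le19/12$. For each $\eta>0$ there are strategies, not depending on the prior, whose loss is asymptotically at most $(1+\eta)\Delta(N)$. For a gambler who is told $p$, formula (11) holds with $\sqrt{\pi/2}$ in place of $\kappa$.*

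Proof. Suppose $q=q(p,k)$ is break-even and $p_k>\beta_k$. A bet on cell $k$ alone attains the bound (2), so

$$\phi^*(p)=p_k\ln\frac{p_k}{\beta_k}+(1-p_k)\ln\frac{1-p_k}{1-\beta_k}\sim\frac{(p_k-\beta_k)^2}{2\sigma_k^2}\qquad(p_k\downarrow\beta_k). \tag{12}$$

The sets of such $p$ are disjoint for different $k$.

For the lower bound, let $\kappa_H$ be defined like $\kappa$, with the integral restricted to $(0,H)$. Condition on $q$ and substitute $p_k=u_k(\theta/\sqrt N)$. Uniformly in $0<\theta\le H$,

$$N^{3/2}\phi^*(p)f_k(p_k)\,dp_k=(1+o(1))\,\tfrac12\sigma_kf_k(\beta_k)\,\theta^2\,d\theta.$$

Theorem 1 and Lemma 2 give

$$\liminf_NN^{3/2}\Delta(N)\ge\frac{\kappa_H}2\sum_k\sigma_kf_k(\beta_k)w_k.$$

It remains to check that $\kappa_H\to\kappa$. The first time that $W_t=t-h$ has mean $h$ under $P_0$, and for $\theta>1$ it is finite with probability $e^{-2h(\theta-1)}$. Take its maximum with an arbitrary $\tau$ of mean at most one. Then (4) gives, for $H>1$,

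$$(1+h)^{-3/2}\kappa\le\kappa_H+\int_H^\infty\theta^2e^{-2h(\theta-1)}\,d\theta.$$

Let $H\to\infty$ and then $h\downarrow0$.

For the upper bound, use (4) to choose $\tau$ with $E_0\tau<1$ that nearly attains $\kappa$. Take the rules $T_N$ of Lemma 6 and the strategies of Theorem 1. Their loss is at most

$$\sum_k\int_{\{\delta(p)=p_k-\beta_k>0\}}\phi^*(p)P_p(T_N<\infty)\,d\Pi.$$

In the $k$th term, the part with $p_k>(1+\beta_k)/2$ is exponentially small by (i). On the rest $f_k$ is bounded. Condition on $q=q(p,k)$, substitute $p_k=\beta_k+\sigma_k\theta/\sqrt N$, and multiply by $N^{3/2}$. By Lemma 4 and (i), the integrand is at most a constant times

$$\theta^2\exp\{-2h[(\sigma_k\theta-B)^+]^2\}.$$

This bound is integrable and does not depend on $N$, $q$ or $\varepsilon$.

If $q_j>\beta_j$ for some $j$, then for fixed $\theta$ the point $p$ eventually lies outside the region of integration. Otherwise $q$ is almost surely break-even, and (12) and (ii) apply for $\theta\ge\varepsilon$. So the upper limit of $N^{3/2}$ times the $k$th term is at most

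$$\tfrac12\sigma_kf_k(\beta_k)w_k\left(\int_0^\infty\theta^2P_\theta(\tau<\infty)\,d\theta+r(\varepsilon)\right),$$

where $r(\varepsilon)\to0$ as $\varepsilon\downarrow0$, by (i) and (12), and does not involve the prior. This proves (11) and the statement about strategies.

For the informed gambler the same domination holds, since $g^*\ge g$. The factor $1-g^*/\phi^*$ tends to $e^{-\theta^2/2}$, as in the proof of Theorem 4, and $\int_0^\infty\theta^2e^{-\theta^2/2}d\theta=\sqrt{\pi/2}$.

By (8), $\kappa\ge\sqrt{\pi/2}$. If equality held, then along a subsequence of a minimizing sequence $P_\theta(\tau=\infty)$ would tend to $1-e^{-\theta^2/2}$ for almost every $\theta$. By Fatou's lemma this contradicts (1). Finally, the first time that $W_t=t-1$ has mean one and gives

$$\kappa\le\int_0^1\theta^2\,d\theta+\int_1^\infty\theta^2e^{-2(\theta-1)}\,d\theta=\frac{19}{12}.$$

## 8 Practical Considerations.

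The line $W_t=t-1$ describes a simple bet. An account that starts with $C_0$, pays the overhead, and always stakes $\sqrt{cC_0/M_k}$ on cell $k$ holds

$$C_0\left(1+\frac{Y_{nk}}{\sigma_k\sqrt N}-\frac nN\right)$$

after $n$ spins. It runs out when the rescaled count reaches that line. In the example of section 3 the stake is about 5.35 dollars. We have no closed form for $\kappa$, but Theorem 5 shows that this line is within 27% of optimal in the Brownian problem.

For a gambler concerned with very small edges, the proof of Theorem 2 points to a different rule. After an initial period he leaves when the count of his number falls to slightly more than one standard deviation above its break-even value.

Our results concern the long run rate, with the number of spins tending to infinity before the capital does. They do not cover minimum or maximum stakes, or a casino that changes the wheel.

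## 9 Conclusions.

With overhead, the Bayes problem separates into two parts. A small account played by Klotz's strategy supplies the growth. The rest of the capital finances a stopping rule, and for large capital the best such rules lose growth of exact order $(c/C_0)^{3/2}$ under a Dirichlet prior. Asymptotic optimality on every wheel is no longer possible. Against an informed gambler with the same costs, the unavoidable loss on wheels with edge down to $\varepsilon$ is a factor of order $\ln(1/\varepsilon)$.
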